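\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lemma}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{mdef}[thm]{Definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\EX}{\mathbb{E}}
\newcommand{\relu}{\mathsf{ReLU}}
\newcommand{\xs}{x_\star}
\newcommand{\ys}{y_\star}
\newcommand{\eps}{\epsilon}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\im}{\mathrm{i}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\kn}[1]{\|#1\|_{\rho}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\clip}{clip}

\title{The Price of Range Restriction\\ in Signal Recovery with Generative Network Priors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
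\maketitle

\begin{abstract}
We study compressed sensing with a bias-free ReLU generative prior of depth $d$.
To allow for contractive layers, Cocola replaced the Weight Distribution Condition (WDC)
with a range restricted version (R2WDC). He proved that subgradient descent recovers the
latent vector from every nonzero starting point when the R2WDC and the Range Restricted
Isometry Condition (RRIC) hold with a constant of order $d^{-90}$.
We show that the optimal exponent in this deterministic theorem is $4$. For small noise,
constants $c/d^4$ in the R2WDC and $c/d^2$ in the RRIC suffice. For every large $d$, there is
a network with two inputs and R2WDC constant $C/d^4$ on which the method is trapped from an
open set of starting points. We then show that no efficient algorithm lowers the exponent
below $3$. For every fixed large $d$, recovering the latent vector is NP-hard under
randomized reductions when the R2WDC constant is $C/d^3$, even if the whole output is
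observed without noise. Under the WDC the same problem is solved by linear algebra.
Hardness also holds with RRIC constant $C/d^2$ and any fixed R2WDC constant, so the
exponent $2$ is optimal among polynomial-time algorithms unless $\mathsf{NP}=\mathsf{RP}$.
The lower bounds concern specially constructed networks, not Gaussian ones.
\end{abstract}

\section{Introduction}

In compressed sensing one observes $b=A\ys+\eta\in\R^m$ and seeks the signal $\ys\in\R^n$.
A generative prior postulates that $\ys=G(\xs)$ for a known network $G:\R^k\to\R^n$.
Following \cite{bora}, the latent vector $\xs$ is then estimated by minimizing
\begin{equation}\label{eq:f}
 f(x)=\tfrac12\|b-AG(x)\|^2 .
\end{equation}
We consider networks of the form
\begin{equation}\label{eq:G}
 G(x)=\relu(W_d\cdots\relu(W_2\relu(W_1x))),\qquad W_i\in\R^{n_i\times n_{i-1}} .
\end{equation}

Inverting a general ReLU network is NP-hard \cite{lei}, and fine-grained lower bounds are
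given in \cite{keles}. Recovery guarantees therefore need assumptions on the weights.
Hand and Voroninski \cite{HV} showed that \eqref{eq:f} has a favorable landscape under two
deterministic conditions, the WDC on $G$ and the RRIC on $A$. Huang, Hand, Heckel and
Voroninski \cite{huang} proved convergence of a subgradient method under the same conditions.
The WDC forces every layer to expand, although expansion by a factor independent of the
width is enough \cite{DRZ}.

Cocola \cite{cocola} removed this restriction by testing the WDC only on the range of the
preceding layers. The resulting R2WDC holds for Gaussian networks with contractive layers.
His Theorem~4.4 shows that the guarantee of \cite{huang} persists when the R2WDC and the
RRIC hold with constant $\eps<K_1/d^{90}$. More recently, Matzberger and Prochno \cite{MP}
used the R2WDC in showing that Gaussian networks amplify noise linearly in the depth.
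Their results concern information and place no limit on computation.

Two questions remain. How small must the constants be? And does the weaker condition cost
anything? We know of no earlier lower bound for either question.

\subsection{Our contributions}

Our first result determines the exponent in Theorem~4.4 of \cite{cocola}.

\begin{thm}[Informal version of Theorems \ref{thm:upper} and \ref{thm:trap}]
If the R2WDC holds with constant $c/d^4$, the RRIC holds with constant $c/d^2$, and the noise
and step size are small, then subgradient descent recovers $\xs$ up to the noise level from
every nonzero starting point. For all large $d$ this fails for some network with $k=2$ and
R2WDC constant $C/d^4$, even when $A=I$ and $\eta=0$.
\end{thm}

Our second result applies to all efficient algorithms.

\begin{thm}[Informal version of Theorem \ref{thm:hard}]
Fix a large depth $d$. Unless $\mathsf{NP}=\mathsf{RP}$, no randomized polynomial-time
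algorithm finds a vector with correlation $1/d$ with $\xs$ on all noiseless instances of
either of the following kinds:
\begin{enumerate}
\item $A=I$ and the R2WDC holds with constant $C/d^3$;
\item the RRIC holds with constant $C/d^2$ and the R2WDC with any fixed positive constant.
\end{enumerate}
\end{thm}

Both results separate the R2WDC from the WDC. Networks satisfying the WDC with a small
absolute constant can be inverted in polynomial time at every depth (Remark~\ref{rem:wdc}).
Moreover, the kind of trap that we construct is excluded by the WDC already with constant
$c/d^3$ (Proposition~\ref{prop:wdc}).

The constructions rest on one observation. The R2WDC does not notice neurons of very small
amplitude, and it allows the next layer to amplify them. A network can therefore run an
arbitrary computation on the side and use it to steer its visible geometry slowly. A
contractive last layer then erases that computation.

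\subsection{Organization of the paper}

Section~\ref{sec:prelim} fixes notation, and Section~\ref{sec:problem} states the problem and
the algorithm. Section~\ref{sec:upper} gives the recovery guarantee. Section~\ref{sec:lower}
gives the lower bounds and explains the constructions. Complete proofs are in the appendix.

\section{Preliminaries}\label{sec:prelim}

Norms are Euclidean or spectral, and $\hat r=r/\|r\|$. The letters $c,C$ and the symbols
$O(\cdot),\lesssim,\asymp$ refer to positive absolute constants. We put $G_0(x)=x$,
$G_i=\relu(W_iG_{i-1})$ and $W_{+,r}=\diag(Wr>0)W$. For nonzero $r,s$ at angle $\theta$ and a
standard Gaussian vector $w$, let
\begin{equation}\label{eq:Q}
 Q_{r,s}=2\,\EX\big[\ind_{\ip wr>0}\ind_{\ip ws>0}\,ww^T\big]
 =\Big(1-\frac\theta\pi\Big)I+\frac{\sin\theta}{\pi}M_{\hat r\leftrightarrow\hat s}.
\end{equation}
Here $M_{\hat r\leftrightarrow\hat s}$ exchanges $\hat r$ and $\hat s$ and vanishes on their
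orthogonal complement. We set $Q_{r,s}=0$ if $r=0$ or $s=0$. This is twice the matrix used in
\cite{HV,cocola}. The change amounts to multiplying every $W_i$ by $\sqrt2$, which doubles the
R2WDC constant and removes all factors $2^d$.

Given $x_1,\dots,x_4\in\R^k$ and a map $F$ on $\R^k$, we write
\[
 \Delta F=F(x_1)-F(x_2),\qquad \Delta'F=F(x_3)-F(x_4),
\]
and call these vectors \emph{secants} of $F$. Inequalities involving $\Delta$ and $\Delta'$ are
meant for all choices of the four points.

\section{Problem statement and recovery algorithm}\label{sec:problem}

We are given $G$ as in \eqref{eq:G}, a matrix $A$, and $b=AG(\xs)+\eta$ with $\xs\ne0$.
The task is to estimate $\xs$, and with it $\ys=G(\xs)$. The method analyzed in
\cite{huang,cocola} is the following, where $\partial f$ is the Clarke subdifferential.

\begin{center}
\fbox{\parbox{0.88\textwidth}{\textbf{Algorithm 1} (subgradient descent \cite{huang}).
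Choose $x_0\ne0$ and a step size $\alpha>0$. For $t=0,1,\dots$:
\begin{enumerate}
\item set $\tilde x_t=-x_t$ if $f(-x_t)<f(x_t)$, and $\tilde x_t=x_t$ otherwise;
\item take any $v_t\in\partial f(\tilde x_t)$ and set $x_{t+1}=\tilde x_t-\alpha v_t$.
\end{enumerate}}}
\end{center}

\section{Recovery guarantees under deterministic conditions}\label{sec:upper}

\begin{mdef}[RRIC \cite{HV}]
$A$ satisfies the RRIC with respect to $G$ with constant $\delta$ if
$|\ip{A\Delta G}{A\Delta'G}-\ip{\Delta G}{\Delta'G}|\le\delta\|\Delta G\|\|\Delta'G\|$.
\end{mdef}

\begin{mdef}[WDC \cite{HV}]
A matrix $W$ satisfies the WDC with constant $\eps$ if
$\|W_{+,r}^TW_{+,s}-Q_{r,s}\|\le\eps$ for all $r,s$. A network satisfies it if all its layers do.
\end{mdef}

\begin{mdef}[R2WDC \cite{cocola}]
$G$ satisfies the R2WDC with constant $\eps$ if
\[
 \big|\ip{(W_i)_{+,r}u}{(W_i)_{+,s}v}-\ip{u}{Q_{r,s}v}\big|\le\eps\|u\|\|v\|
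\]
for all $i\le d$, all $r,s$ in the range of $G_{i-1}$, and all secants $u,v$ of $G_{i-1}$.
\end{mdef}

\begin{thm}\label{thm:upper}
There are absolute constants $c_*,C>0$ with the following property. Let $d\ge2$. Suppose that
$G$ satisfies the R2WDC with constant $\eps\le c_*/d^4$, that $A$ satisfies the RRIC with
constant $\delta\le c_*/d^2$, and that $\|\eta\|\le c_*\|\xs\|/d^3$. Run Algorithm~1 from any
$x_0\ne0$ with $0<\alpha\le c_*$. Then there is
$T\le C\alpha^{-1}\big(d^6+\log(2+\|x_0\|/\|\xs\|)\big)$ such that, for all $t>T$,
\[
 \tfrac12\|G(x_t)-\ys\|\le\|x_t-\xs\|\le(1-\alpha/2)^{t-T}\|\xs\|+4\|\eta\| .
\]
\end{thm}

In the present normalization, \cite[Theorem~4.4]{cocola} requires
$\eps,\delta\lesssim d^{-90}$ and $\|\eta\|\lesssim d^{-42}\|\xs\|$, and it uses
$\alpha\asymp d^{-2}$.

The new exponents arise as follows. At unit norm and at a constant angle from $\xs$, the
tangential gradient of the idealized loss has size $d^{-3}$. Each of the $d$ layers perturbs it
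by $O(\eps)$. The residual $G(x)-\ys$ has norm of order $1/d$, so the matrix $A$ perturbs it
by $O(\delta/d)$.

\section{Lower bounds under deterministic conditions}\label{sec:lower}

\subsection{A trap for subgradient descent}

\begin{thm}\label{thm:trap}
There are absolute constants $C,d_0$ such that, for every $d\ge d_0$, there exist a network
$G$ of depth $d$ with $k=2$ and a unit vector $\xs$ with the following properties. The network
satisfies the R2WDC with constant $C/d^4$. For $A=I$ and $\eta=0$, the loss $f$ has a strict
local minimum $x_\circ$ with $\angle(x_\circ,\xs)=\pi/4$. For every $\alpha\in(0,1]$,
Algorithm~1 converges to $x_\circ$ from all points of a neighborhood of $x_\circ$.
\end{thm}

Call $x\neq 0$ \emph{generic} if the signs (in $\{-,0,+\}$) of all preactivations are constant near $x$.
The network of Theorem~\ref{thm:trap} is linear near $x_\circ$, so the trap is not a kink of the
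loss. The next statement shows that the fourth power of $d$ comes from range restriction.

\begin{prop}\label{prop:wdc}
Let $d\ge2$, $A=I$ and $\eta=0$. If $G$ satisfies the WDC with constant $\eps\le c/d^3$, then
$\nabla f(x)\ne0$ at every point $x\neq0$ near which $G$ is linear and for which
$\pi/8<\angle(x,\xs)<3\pi/4$.
\end{prop}

The WDC can be integrated along the chord between two points of the range, and this chord
has length $O(1/d)$ in deep layers. The R2WDC can be integrated only along a path in the
range, which has length of order one. To prove Theorem~\ref{thm:trap} we build a perturbation
of a Gaussian layer that is small in every R2WDC test and adds up coherently along this path.

\subsection{Computational hardness}

Inputs are now rational and written in binary.

\begin{thm}\label{thm:hard}
There are absolute constants $C,d_0$ such that the following holds for every fixed $d\ge d_0$
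and $\eps>0$. Consider instances $(G,A,b)$ with $G$ of depth $d$, $b=AG(\xs)$ and
$\|\xs\|=1$, under one of these promises:
\begin{enumerate}
\item[(a)] $A=I$, and $G$ satisfies the R2WDC with constant $C/d^3$;
\item[(b)] $A$ satisfies the RRIC with constant $C/d^2$, and $G$ satisfies the R2WDC with
constant $\eps$.
\end{enumerate}
Suppose that, under either promise, a randomized polynomial-time algorithm finds with
probability at least $2/3$ a vector $x\ne0$ with $|\ip{\hat x}{\xs}|\ge1/d$. Then
$\mathsf{NP}=\mathsf{RP}$.
\end{thm}

In particular it is hard to find $x$ with $\|x-\xs\|\le1/2$. The hard instances satisfy
$\|AG(x)-AG(y)\|\gtrsim\|x-y\|/d$, so the data determine $\xs$ stably.

\begin{remark}\label{rem:wdc}
Part (a) has no analogue for the WDC. If $W$ satisfies the WDC with a constant less than $1$
and $r\ne0$, then $W_{+,r}^TW_{+,r}$ is invertible. The vector $\relu(Wr)=W_{+,r}r$ reveals
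$W_{+,r}$, and hence $r$. This is the layerwise inversion of \cite{lei}.
\end{remark}

In the reduction, $\xs$ encodes the unique satisfying assignment of a formula. The difficulty
is that $G(\xs)$ must be written down without knowing $\xs$. We take a Gaussian-like network
$\Phi$ with one spare input direction $e_0$, and consider the reflection that exchanges
$\Phi(\xs)$ and $\Phi(e_0)$. It barely moves $\Phi(x)$ unless $x$ is correlated with $\xs$.
When $x$ is correlated with $\xs$, the network itself can decode $\xs$ from $x$ and apply the
reflection. This gives a map whose value at $\xs$ is known and whose secants are distorted by
only $O(d^{-2})$. Spreading the change over about $d/2$ layers costs $O(d^{-3})$ per layer.

These results have limits. They concern worst-case networks and give no lower bound for
Gaussian weights. The basin of attraction in Theorem~\ref{thm:trap} may be very small.
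We do not know whether an algorithm other than Algorithm~1 succeeds for R2WDC constants
between $d^{-4}$ and $d^{-3}$.

\appendix

\section{Roadmap}

Appendix~\ref{app:upper} derives estimates from the R2WDC and proves Theorem~\ref{thm:upper}
and Proposition~\ref{prop:wdc}. Appendix~\ref{app:tools} collects the tools shared by the two
constructions. Theorems~\ref{thm:trap} and~\ref{thm:hard} are proved in
Appendices~\ref{app:trap} and~\ref{app:hard}, which can be read independently.

\section{Notation}

Homogeneous means positively homogeneous of degree one. The arc-cosine kernel \cite{CS} is
\[
 \kappa(r,s)=\ip r{Q_{r,s}s}=2\,\EX\big[\ip wr_+\ip ws_+\big]=\|r\|\|s\|\cos g(\theta),\qquad
 \cos g(\theta)=\frac{(\pi-\theta)\cos\theta+\sin\theta}{\pi}.
\]
Along a piecewise linear path $s(t)$, the Gaussian representation and Fubini's theorem give
\begin{equation}\label{eq:path}
 \big[\kappa(r,s(t))\big]_0^1=\int_0^1\ip{Q_{r,s(t)}r}{\dot s(t)}\,dt,\qquad
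 \big[Q_{r,s(t)}s(t)\big]_0^1=\int_0^1Q_{r,s(t)}\dot s(t)\,dt .
\end{equation}
Likewise $[\relu(Ws(t))]_0^1=\int_0^1W_{+,s(t)}\dot s(t)\,dt$.

Put $\bar\theta_i=g^{\circ i}(\theta)$ and $K_i(\cos\theta)=\phi_i(\theta)=\cos\bar\theta_i$.
Let $\kappa_i(x,y)=\|x\|\|y\|K_i(\ip{\hat x}{\hat y})$. By the chain rule,
\[
 p_i(\theta):=K_i'(\cos\theta)=\prod_{0\le j<i}(1-\bar\theta_j/\pi),\qquad \phi_i'=-p_i\sin\theta .
\]
Generic points form an open set of full measure. At such a point the Jacobian $\Lambda_i$ of
$G_i$ satisfies $\Lambda_{i+1}=(W_{i+1})_{+,G_i(x)}\Lambda_i$ and $\Lambda_ix=G_i(x)$.
By local linearity and homogeneity, every vector $\Lambda_i\xi$ is a secant of $G_i$.

\section{Sharp consequences of the R2WDC}\label{app:upper}

The decay of angles in the next lemma is well known; see \cite{HV,MP}.

\begin{lemma}\label{lem:angles}
For $0<\theta\le\pi$ and $1\le l\le i$,
\[
 \bar\theta_i\asymp\frac{\theta}{1+i\theta},\qquad
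 \prod_{l\le j<i}\Big(1-\frac{\bar\theta_j}\pi\Big)\asymp\Big(\frac{\bar\theta_i}{\bar\theta_l}\Big)^3,\qquad
 p_i(\theta)+|\phi_i''(\theta)|\lesssim(1+i\theta)^{-3}.
\]
If $\theta\le3\pi/4$, then $p_i(\theta)\asymp(1+i\theta)^{-3}$.
\end{lemma}

\begin{proof}
We have $0<g(\theta)<\theta$, $g\le\pi/2$, and $g(\theta)=\theta-\theta^2/(3\pi)+O(\theta^3)$.
Hence $1/g(\theta)-1/\theta\asymp1$, which gives the first claim. On $(0,\pi/2]$ we have
$(g(\theta)/\theta)^3=(1-\theta/\pi)e^{O(\theta^2)}$, and $\sum_j\bar\theta_j^2\lesssim1$. This
gives the second claim and the bounds on $p_i$.

The factors of $p_i$ with $j\ge1$ are at least $1/2$, so the upper bound on $p_i$ also holds
with any one factor omitted. For $j\geq1$ we have
$\bar\theta_j'=p_j\sin\theta/\sin\bar\theta_j\lesssim(1+j\theta)^{-2}$, so
$\sum_{j\ge0}\bar\theta_j'\lesssim1/\theta$. Thus
$|p_i'|\lesssim\theta^{-1}(1+i\theta)^{-3}$. Finally,
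$\phi_i''=-p_i\cos\theta-p_i'\sin\theta$.
\end{proof}

\begin{prop}\label{prop:est}
Let $G$ satisfy the R2WDC with $\eps\le c/d^3$. Let $x$ be generic, $\|y\|=1$ and
$\theta=\angle(x,y)$. Write $x_i=G_i(x)$, $y_i=G_i(y)$ and $\theta_i=\angle(x_i,y_i)$.
For $0\le i\le d$:
\begin{enumerate}
\item[(a)] $\|\Lambda_i^T\Lambda_i-I\|\lesssim\eps i$, and $G_i$ is $2$-Lipschitz;
\item[(b)] $\|y_i\|=1+O(\eps i)$, $\cos\theta_i=\cos\bar\theta_i+O(\eps i)$, and
$\theta_i\lesssim1/(i+1)$;
\item[(c)] $\|\Lambda_i^Ty_i-\nabla_x\kappa_i(x,y)\|\lesssim\eps d^2/(1+d\theta)$;
\item[(d)] $\|\Lambda_i^T(x_i-y_i)-(x-y)\|\lesssim d\,(\eps+\|x-y\|)\|x-y\|$.
\end{enumerate}
\end{prop}

\begin{proof}
(a) Since $Q_{r,r}=I$, each layer multiplies $\|x_i\|^2$, $\|y_i\|^2$ and $\|\Lambda_i\xi\|^2$ by
factors in $[1-\eps,1+\eps]$.

(b) We have $\cos\theta_{i+1}=K_1(\cos\theta_i)+O(\eps)$, and $K_1$ is $1$-Lipschitz. For $i\ge1$
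both $\theta_i$ and $\bar\theta_i$ lie in $[0,\pi/2]$, so
$|\theta_i^2-\bar\theta_i^2|\lesssim\eps i$. This gives the last claim, and also
\begin{equation}\label{eq:angerr}
 |\theta_i-\bar\theta_i|\lesssim\eps i(1+i\theta)/\theta .
\end{equation}

(c) Here $\nabla_x\kappa_i=\phi_i(\theta)\hat x+p_i(\theta)(y-\cos\theta\,\hat x)$. By (b), the
radial component of the error is $O(\eps d)$, which is within the bound. For a unit
$\xi\perp x$, put $z_i=\ip{\Lambda_i\xi}{y_i}$. Part (a) gives
$\ip{\Lambda_i\xi}{\hat x_i}=O(\eps i)$, so
\[
 z_{i+1}=\Big(1-\frac{\theta_i}\pi\Big)z_i
 +\frac{\sin\theta_i}\pi\|y_i\|\ip{\Lambda_i\xi}{\hat x_i}+O(\eps)
 =\Big(1-\frac{\theta_i}\pi\Big)z_i+O(\eps).
\]
The ideal value $\bar z_i=p_i\ip\xi y$ satisfies $|\bar z_i|\lesssim\theta(1+i\theta)^{-3}$.
By \eqref{eq:angerr}, one layer increases $|z_i-\bar z_i|$ by at most
$C\eps+C\eps i(1+i\theta)^{-2}\lesssim\eps d/(1+d\theta)$. Sum over the layers.

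(d) We refine an argument from \cite{huang,cocola}. Let $W=W_{i+1}$ and
$E=W_{+,x_i}-W_{+,y_i}$. Then $x_{i+1}-y_{i+1}=W_{+,x_i}(x_i-y_i)+Ey_i$. On the nonzero rows of
$E$ the two preactivations lie on different sides of zero, so
$\|Ey_i\|\le\|E(x_i-y_i)\|$. Expanding the square gives
$\|Eu\|^2\lesssim(\theta_i+\eps)\|u\|^2$ for every secant $u$. Therefore
\[
 |\ip{W_{+,x_i}\Lambda_i\xi}{Ey_i}|\le\|E\Lambda_i\xi\|\|Ey_i\|
 \lesssim(\theta_i+\eps)\|\xi\|\|x-y\| .
\]
So one layer changes $\Lambda_i^T(x_i-y_i)$ by $O((\theta_i+\eps)\|x-y\|)$. It remains to note that
$\theta_i\lesssim\|x_i-y_i\|\lesssim\|x-y\|$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
By homogeneity take $\|\xs\|=1$. For $x\ne0$ put
\[
 \theta=\angle(x,\xs),\qquad R=\|x\|-\phi_d(\theta),\qquad f_0(x)=\tfrac12\|x\|^2-\kappa_d(x,\xs).
\]
The radial component of $\nabla f_0$ is $R$, and its tangential component has norm
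$p_d(\theta)\sin\theta$. The nonzero Hessian eigenvalues of $\kappa_d(\cdot,\xs)$ are among
$(\phi_d+\phi_d'')/\|x\|$ and $(\phi_d-p_d\cos\theta)/\|x\|$. Thus $\nabla f_0$ is
$C$-Lipschitz on segments contained in $\{\|x\|\ge1/8\}$.

\smallskip\noindent\emph{Subgradients.}
Proposition~\ref{prop:est} gives $\|G(x)-\ys\|\lesssim|R|+1/d$. At generic points the RRIC gives
$\nabla f=\Lambda_d^T(G(x)-\ys)+O(\delta\|G(x)-\ys\|+\|\eta\|)$. Subgradients are convex
combinations of limits of such gradients. By parts (a) and (c), every $v\in\partial f(x)$ obeys
\begin{equation}\label{eq:graderr}
 \|v-\nabla f_0(x)\|\lesssim c_*\Big(|R|+\frac1{d^2(1+d\theta)}\Big).
\end{equation}
By part (d), there is a radius $r=c/d$, independent of the small constant $c_*$, such that
\begin{equation}\label{eq:local}
 \|v-(x-\xs)\|\le\tfrac12\|x-\xs\|+2\|\eta\|\qquad\text{if }\|x-\xs\|\le r .
\end{equation}
Suppose that $\theta\le3\pi/4$ and $\|x-\xs\|\ge r/2$. Then
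$\|\nabla f_0\|\asymp|R|+\theta(1+d\theta)^{-3}$, and this is at least a constant times the
bracket in \eqref{eq:graderr}. For $\theta\ge1/d$ that is immediate, and for $\theta<1/d$ it
follows from $|R|+\theta\gtrsim\|x-\xs\|\gtrsim1/d$. For small $c_*$ we get, at all such $x$,
\begin{equation}\label{eq:rel}
 \|v-\nabla f_0(x)\|\le\tfrac1{10}\|\nabla f_0(x)\|,\qquad
 d^{-3}\lesssim\|\nabla f_0(x)\|\lesssim\|x-\xs\| .
\end{equation}

\smallskip\noindent\emph{The norm of the iterates.}
We have $\|\nabla_x\kappa_d\|\le\sqrt2$, and $\phi_d\ge1/\pi$ because $d\ge2$. The error in
\eqref{eq:graderr} is at most $(1+\|x\|)/100$. Hence
\[
 (1-1.01\alpha)\|x_t\|+0.3\alpha\le\|x_{t+1}\|\le(1-0.99\alpha)\|x_t\|+1.43\alpha .
\]
After $O(\alpha^{-1}\log(2+\|x_0\|))$ steps the iterates enter the shell $1/4\le\|x\|\le2$,
and they never leave it. On the shell $f\lesssim1$.

\smallskip\noindent\emph{The sign test.}
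On the shell $\|G(x)-G(-x)\|\lesssim1/d$. Factoring the difference of squares and using the RRIC,
\begin{align*}
 f(-x)-f(x)&=\tfrac12\|G(-x)-\ys\|^2-\tfrac12\|G(x)-\ys\|^2+O\big((\delta+\|\eta\|)/d\big)\\
 &=\|x\|\big(K_d(\cos\theta)-K_d(-\cos\theta)\big)+O(c_*d^{-3}).
\end{align*}
By Lemma~\ref{lem:angles} this is positive when $\theta\le\pi/3$. Such points are never negated,
and on the shell we always have $\angle(\tilde x_t,\xs)\le2\pi/3$.

\smallskip\noindent\emph{Descent.}
Let $\tilde x_t$ lie in the shell with $\|\tilde x_t-\xs\|>r$, and put $h=\nabla f_0(\tilde x_t)$.
The step has length $O(\alpha\|\tilde x_t-\xs\|)$. For small $\alpha$, the segment
$[\tilde x_t,x_{t+1}]$ therefore lies in $\{\|x\|\ge1/8\}$ and in the region where
\eqref{eq:rel} holds. Every subgradient on it is within $\|h\|/5$ of $h$. The mean value theorem
for Lipschitz functions gives
\[
 f(x_{t+1})\le f(\tilde x_t)-\tfrac\alpha2\|h\|^2\le f(x_t)-c\alpha d^{-6}.
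\]
So $\|\tilde x_T-\xs\|\le r$ after $O(d^6/\alpha)$ further steps. From then on, \eqref{eq:local}
gives $\|x_{t+1}-\xs\|\le(1-\alpha/2)\|\tilde x_t-\xs\|+2\alpha\|\eta\|\le r$, and no negation
occurs. Iterating this inequality, and using that $G$ is $2$-Lipschitz, proves the theorem.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:wdc}]
Let $y=\xs$ have unit norm, and first let $x$ be generic. Let $\xi$ be the unit vector along
$y-\cos\theta\,\hat x$. Put $u_i=\Lambda_i\xi$ and $z_i=\ip{u_i}{\hat y_i-\hat x_i}$.

Write $r=\hat x_i$ and $s=\hat y_i$, and let $r^+,s^+$ be their images under the next layer.
Integrating the WDC along $[r,s]$ by \eqref{eq:path} gives
\[
 \|s^+\|^2-\|r^+\|^2=O(\eps\theta_i),\qquad
 \ip{u_{i+1}}{s^+-r^+}=\ip{u_i}{Q_{r,s}s-r}+O(\eps\theta_i).
\]
The first estimate implies $\hat y_{i+1}-\hat x_{i+1}=s^+-r^++O(\eps\theta_i)$. Also
$Q_{r,s}s-r=(1-\theta_i/\pi)(s-r)+O(\theta_i^3)\,r$ and $\ip{u_i}r=O(\eps i)$. Hence
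$z_{i+1}=(1-\theta_i/\pi)z_i+O(\eps/(i+1))$.

By \eqref{eq:angerr} and Lemma~\ref{lem:angles},
$\prod_{l\le j<d}(1-\theta_j/\pi)\asymp(l/d)^3$ for $l\ge1$. Thus $z_d\ge c'd^{-3}-C\eps$ for an
absolute $c'>0$, and
\[
 \ip{u_d}{\hat y_d-\cos\theta_d\,\hat x_d}=z_d+O(\eps/d)\gtrsim d^{-3}.
\]
By continuity this extends to every $x$ in the stated range near which $G$ is linear. At a
critical point, $\Lambda_d^T(x_d-y_d)=0$. Testing with $x$ gives $\|x_d\|=\|y_d\|\cos\theta_d$.
Testing with $\xi$ then shows that the left side above is zero, a contradiction.
\end{proof}

\section{Building networks that satisfy the R2WDC}\label{app:tools}

From now on $d$ exceeds a large absolute constant.

\subsection{Reference networks}

A \emph{reference layer} is a matrix satisfying the WDC with a constant $\eps'$, which will be
chosen small in terms of $d$. A \emph{reference network} $\Phi$ consists of such layers.
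We write $o(1)$ for a quantity that tends to zero with $\eps'$, for fixed $d$ and uniformly in
all dimensions.

We use the maximal inequality for VC classes \cite[Sections 2.6 and 2.14]{VW}. For i.i.d.\
$w_1,\dots,w_n\in\R^p$ and a square integrable function $\psi$,
\begin{equation}\label{eq:VC}
 \EX\sup_{r,s}\Big|\frac1n\sum_j\psi(w_j)\ind_{\ip{w_j}r>0}\ind_{\ip{w_j}s>0}
 -\EX\big[\psi(w_1)\ind_{\ip{w_1}r>0}\ind_{\ip{w_1}s>0}\big]\Big|
 \lesssim\|\psi\|_{L^2}\sqrt{p/n}.
\end{equation}
Apply it to each entry of $ww^T$. It shows that the matrix with rows $\sqrt{2/n}\,w_j$, for
standard Gaussian $w_j$, is a reference layer with probability at least $1-\eps'$ once
$n\ge(p/\eps')^C$.

Rational reference layers can be sampled in polynomial time in the same way. Take $n$ twice a
square, and replace $w$ by a finite-precision sample $\tilde w$ with
$\EX\|\tilde w-w\|^4\le(\eps'/p)^C$. An indicator can change only if
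$|\ip w{\hat r}|\le\|\tilde w-w\|$. By Cauchy--Schwarz, the expectation in \eqref{eq:Q} then
changes by at most $\eps'/2$, uniformly in $r,s$.

Deep reference networks have the geometry of the function
\[
 \rho(x,y)=\big|\|x\|-\|y\|\big|+\min\big\{\|x-y\|,\ \max(\|x\|,\|y\|)/d\big\}\ \ge\ \frac{\|x-y\|}{2d}.
\]
We abbreviate $\rho=\rho(x_1,x_2)$ and $\rho'=\rho(x_3,x_4)$. Directly from the definition,
\begin{equation}\label{eq:scalar}
 h\text{ is $L$-Lipschitz and }|h(x)|\le L\|x\|/d\quad\Longrightarrow\quad|\Delta h|\le2L\rho .
\end{equation}

\begin{lemma}\label{lem:ref}
Let $\Phi$ be a reference network and $i\le d$. For unit $y$, the function
$x\mapsto\ip{\Phi_i(x)}{\Phi_i(y)}-\kappa_i(x,y)$ is $o(1)$-Lipschitz. Moreover
$\|\Delta\Phi_i\|\gtrsim\rho$, and $\|\Delta\Phi_i\|\asymp\rho$ if $i\ge d/5$.
\end{lemma}

\begin{proof}
The first claim is Proposition~\ref{prop:est}(c). For the others let $\|x\|\le\|y\|=1$.
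If $\|x-y\|\le c/d$, parts (a) and (d) give $\|\Phi_i(x)-\Phi_i(y)\|\asymp\|x-y\|\asymp\rho(x,y)$.
Otherwise $\rho(x,y)\asymp1-\|x\|+1/d$, and
\[
 \|\Phi_i(x)-\Phi_i(y)\|^2=(1-\|x\|)^2+2\|x\|(1-\cos\bar\theta_i)+o(1).
\]
Either $1-\|x\|\gtrsim1/d$, or else $\|x\|\ge1/2$ and $\theta\gtrsim1/d$, in which case
$\bar\theta_i\gtrsim1/d$. This gives the lower bound. The upper bound follows from
$\bar\theta_i\lesssim1/i$.
\end{proof}

\subsection{Stability under distortion of secants}

All maps below are continuous, homogeneous and piecewise linear.

\begin{lemma}\label{lem:stab}
Let $F$ have nonnegative coordinates, and suppose that, for some $\delta\le c$,
\[
 |\ip{\Delta\tilde F}{\Delta'\tilde F}-\ip{\Delta F}{\Delta'F}|\le\delta\|\Delta F\|\|\Delta'F\| .
\]
Let $r=F(x)$ and $s=F(y)$ be nonzero, at angle $\theta$. Put $u=\Delta F$, $v=\Delta'F$ and
$P=Q_{r,s}-I$, and use tildes for the same objects built from $\tilde F$. Then
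\begin{align*}
 |\ip{\tilde u}{\tilde P\tilde v}-\ip u{Pv}|&\lesssim\delta\theta\|u\|\|v\|,\\
 |\ip{\tilde u}{\tilde P\tilde s}-\ip u{Ps}|&\lesssim\delta\theta^2\|u\|\|s\|,\\
 |\ip{\tilde r}{\tilde P\tilde s}-\ip r{Ps}|&\lesssim\delta\theta^3\|r\|\|s\| .
\end{align*}
The three quantities without tildes obey the same bounds with $\delta$ omitted.
\end{lemma}

\begin{proof}
Rescale $x,y$ so that $\|r\|=\|s\|=1$. If $\theta=0$ then $\tilde r=\tilde s$, and everything
vanishes. Otherwise, note that $r$, $s$ and $r-s$ are secants. Thus $\tilde r,\tilde s$ have norm
$1+O(\delta)$, and
$\|\tilde r\|^2-\|\tilde s\|^2=\ip{\tilde r-\tilde s}{\tilde r+\tilde s}=O(\delta\theta)$.
Their normalizations $r',s'$ therefore satisfy $r'-s'=\tilde r-\tilde s+O(\delta\theta)$. It
follows that
\begin{gather*}
 \|r'\pm s'\|=(1+O(\delta))\|r\pm s\|,\qquad \tilde\theta=(1+O(\delta))\theta,\\
 \ip{r'\pm s'}{\tilde u}=\ip{r\pm s}u+O(\delta\|r\pm s\|\|u\|).
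\end{gather*}
Let $q_\pm=(r\pm s)/\|r\pm s\|$. All claims follow on inserting these estimates into
\begin{gather*}
 \pi P=-\theta I+\sin\theta\,(q_+q_+^T-q_-q_-^T),\\
 \pi Ps=\theta(r-s)+(\sin\theta-\theta)r,\qquad
 \pi\ip r{Ps}=\sin\theta-\theta\cos\theta .\qedhere
\end{gather*}
\end{proof}

For a kernel $E(x,y)$ let $\kn E=\sup|\Delta\Delta'E|/(\rho\rho')$, where $\Delta$ acts on the
first variable and $\Delta'$ on the second. Define
\[
 \Gamma_F(x,y)=\ip{F(x)}{F(y)},\qquad N_F(x,y)=\kappa(F(x),F(y))-\Gamma_F(x,y).
\]

\begin{lemma}\label{lem:kernel}
Let $\Phi$ be a reference network, $d/5\le i\le d$, and
$\delta:=\kn{\Gamma_F-\Gamma_{\Phi_i}}\le c$. Then
\[
 \kn{N_{\Phi_i}}\lesssim1/d,\qquad\kn{N_F-N_{\Phi_i}}\lesssim\delta/d .
\]
For a reference layer $W$ we have, with errors measured in $\kn\cdot$,
\[
 \Gamma_{\relu(WF)}=\Gamma_F+N_F+o(1),\qquad \tfrac12\Gamma_{|WF|}=\Gamma_F+2N_F+o(1).
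\]
\end{lemma}

\begin{proof}
Suppose that a symmetric kernel satisfies
\[
 |E(x,y)|\le\frac{L\|x\|\|y\|}{d^2},\quad
 |\Delta E(\cdot,y)|\le\frac{L\|x_1-x_2\|\|y\|}d,\quad
 |\Delta\Delta'E|\le L\|x_1-x_2\|\|x_3-x_4\| .
\]
Apply \eqref{eq:scalar} to $E(\cdot,y)$ and to $E(\cdot,y)-E(\cdot,y')$. It shows that
$y\mapsto\Delta E(\cdot,y)$ is bounded by $2L\rho\|y\|/d$ and is $2L\rho$-Lipschitz. One more
application gives $\kn E\le4L$.

Angles in the range of $\Phi_i$ are $O(1/d)$. Use \eqref{eq:path} along the images of straight
segments in $\R^k$, whose velocities are secants. Lemma~\ref{lem:stab} then yields the three
bounds above with $L\lesssim1/d$ for $E=N_{\Phi_i}$, and with $L\lesssim\delta/d$ for
$E=N_F-N_{\Phi_i}$.

Integrating the WDC along the chords $[F(x_1),F(x_2)]$ and $[F(x_3),F(x_4)]$ gives the formula
for $\relu(WF)$, with error $\eps'\|\Delta F\|\|\Delta'F\|$. For the last formula use
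\[
 \tfrac12\Gamma_{|WF|}=\Gamma_{\relu(WF)}+\Gamma_{\relu(-WF)}-\tfrac12\Gamma_{WF},
\]
together with $W^TW=W_{+,r}^TW_{+,r}+W_{+,-r}^TW_{+,-r}=2I+o(1)$ for almost every $r$.
\end{proof}

\subsection{A hidden auxiliary network}

\begin{lemma}\label{lem:side}
Let $S_0(x)=x$ and $S_i=\relu(B_iS_{i-1})$ be any network of depth $d$. Let $H_i=L_iS_{i-1}$ for
arbitrary matrices $L_i$, and put $Y_0(x)=x$ and $Y_i=\relu(H_i)$. Suppose that
$\|\Delta Y_i\|\gtrsim\rho$ for $i\le d$. Suppose also that, for $i<d$ and all $x,y$,
\begin{multline}\label{eq:test}
 \Big|\sum_j\ind_{H_{i+1,j}(x)>0}\ind_{H_{i+1,j}(y)>0}\,\Delta H_{i+1,j}\,\Delta'H_{i+1,j}
 -\ip{\Delta Y_i}{Q_{Y_i(x),Y_i(y)}\Delta'Y_i}\Big|\\
 \le\eps\|\Delta Y_i\|\|\Delta'Y_i\| .
\end{multline}
Then, for all small $\beta>0$, the maps $G_i=(Y_i,\beta S_i)$, $1\le i\le d$, are the layers of a
network satisfying the R2WDC with constant $2\eps$. The same holds if the last layer is replaced
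by $G_d=Y_d$. For rational data, a suitable $\beta$ can be computed in polynomial time.
\end{lemma}

\begin{proof}
Take
\[
 W_1=\begin{pmatrix}L_1\\ \beta B_1\end{pmatrix},\qquad
 W_i=\begin{pmatrix}0&\beta^{-1}L_i\\0&B_i\end{pmatrix}\quad(i\ge2).
\]
Let $Z=\prod_i(1+\|B_i\|)$. Both $\beta\|\Delta S_i\|$ and $\beta\|B_{i+1}\Delta S_i\|$ are
$O(\beta Zd)\|\Delta Y_i\|$. In the R2WDC for $W_{i+1}$, the upper rows contribute exactly the sum
in \eqref{eq:test}. The lower rows contribute $O((\beta Zd)^2)\|\Delta Y_i\|\|\Delta'Y_i\|$.
By Lemma~\ref{lem:stab}, replacing $Y_i$ with $G_i$ in the term containing $Q$ costs an error of
the same order. So it suffices to take $\beta\le c\min(1,\sqrt\eps)/(Zd)$.
\end{proof}

The auxiliary network can run several computations in parallel. It can also carry any
quantity $t=t_+-t_-$ forward to later layers.

\section{Proof of Theorem \ref{thm:trap}}\label{app:trap}

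Here $k=2$, with standard basis $e_1,e_2$, and $x(t)=(\cos t,\sin t)$. The main step is to find
a function that varies by a constant over the image of the unit circle, although its gradient
is bounded on all secants and the image has diameter $O(1/d)$.

\begin{lemma}\label{lem:V}
Let $\Phi$ be a reference network and $d/2\le i\le d$. There is an even function $\psi$ of a
standard Gaussian $w\in\R^{n_i}$, with $\EX\psi^2\lesssim d^4$, such that
$V(r)=\EX[\psi(w)|\ip wr|]$ satisfies, for all unit $x$,
\[
 V(\Phi_i(x))=\ip x{e_2}+o(1),\qquad
 |\ip{\nabla V(\Phi_i(x))}{\Delta\Phi_i}|\lesssim\rho,\qquad
 \|\nabla V(\Phi_i(x))\|\lesssim\sqrt d .
\]
\end{lemma}

\begin{proof}
\emph{Fourier coordinates.} Let $\lambda_m=\frac1\pi\int_0^\pi\phi_i(t)\cos(mt)\,dt$.
Lemma~\ref{lem:angles} gives $1-\lambda_0\asymp d^{-2}$. For $1\le m\le d$,
\[
 \pi m\lambda_m=\int_0^\pi(-\phi_i'(t))\sin(mt)\,dt .
\]
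On $[0,\pi/(2m)]$ the integrand is nonnegative, and it is $\gtrsim md^{-3}/t$ for $t\ge1/d$. On
the remaining interval, integration by parts has no boundary terms and bounds the integral by
$m^{-1}\int_{\pi/(2m)}^\pi|\phi_i''|\lesssim md^{-3}$. Hence
$\lambda_m\ge d^{-3}(c\log(d/m)-C)$. We may therefore fix an integer $J\asymp d$ with
$\lambda_m\ge d^{-3}$ for $|m|\le2J+3$.

Extend the inner product bilinearly to complex vectors. For $|m|\le2J+3$ consider
$\lambda_m^{-1/2}\frac1{2\pi}\int_0^{2\pi}\Phi_i(x(t))e^{\im mt}\,dt$. By Lemma~\ref{lem:ref},
the pairwise products of these vectors are $\ind_{m+m'=0}+o(1)$. Orthonormalizing their real and
imaginary parts moves them by $o(1)$ and gives vectors $b_m$ with $b_{-m}=\overline{b_m}$ and
$\ip{b_m}{b_{m'}}=\ind_{m+m'=0}$. For $r\in\R^{n_i}$ put
\[
 r_0=\ip r{b_0},\qquad\sigma(r)=\|r-r_0b_0\|,\qquad
 \zeta_m(r)=\sqrt{\lambda_0/\lambda_m}\,\ip r{b_m}.
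\]
Note that $\zeta_0(r)=r_0$. By Lemma~\ref{lem:ref}, for $x=\|x\|x(t)$,
\begin{equation}\label{eq:modes}
 \zeta_m(\Phi_i(x))=\sqrt{\lambda_0}\,\|x\|e^{\im mt}
\end{equation}
up to a homogeneous $o(1)$-Lipschitz error. In particular, at $r=\Phi_i(x(t))$,
\[
 \zeta_m(r)/r_0=e^{\im mt}+o(1),\qquad \sigma(r)/r_0=\sigma_0+o(1),\qquad
 \sigma_0:=\sqrt{(1-\lambda_0)/\lambda_0}\asymp1/d .
\]

\smallskip\noindent\emph{A cubic polynomial.} Define
\[
 P(\zeta)=\frac1{J^2}\sum_{a,b=2}^{J+1}\big(\zeta_{a+1}\zeta_{-a}+\zeta_{b+1}\zeta_{-b}
 +\zeta_{a+b+1}\zeta_{-a-b}-\zeta_{a+1}\zeta_b\zeta_{-a-b}-\zeta_{-a}\zeta_{-b}\zeta_{a+b+1}\big).
\]
At $\zeta_m=e^{\im mt}$ every monomial equals $e^{\im t}$, so $P=e^{\im t}$. At
$\zeta_m=e^{\im mt}(1+\gamma_m)$, the first-order part of a summand is
$e^{\im t}(\gamma_{b+1}-\gamma_b)$, since all other terms cancel. The first-order part of $P$
therefore telescopes to
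\begin{equation}\label{eq:tele}
 e^{\im t}(\gamma_{J+2}-\gamma_2)/J .
\end{equation}

Let $P_2,P_3$ be the quadratic and cubic parts of $P$. No monomial contains two indices with sum
zero. This has two consequences.

First, distinct monomials in $\zeta(w)$ are orthogonal in $L^2$, because the variables
$\zeta_m(w)$, $m>0$, have independent uniform phases. The polynomial $P_2$ has $O(J)$
coefficients of size $O(1/J)$, and $P_3$ has $O(J^2)$ coefficients of size $O(J^{-2})$. Since
$\EX|\zeta_m(w)|^2\le d^3$,
\begin{equation}\label{eq:Pnorm}
 \EX|P_2(\zeta(w))|^2\lesssim d^5,\qquad\EX|P_3(\zeta(w))|^2\lesssim d^7 .
\end{equation}
Second, Gaussian integration by parts produces no contractions within a monomial. Let
$\varphi_\sigma$ be the $\mathcal N(0,\sigma^2)$ density and $w_0=\ip w{b_0}$. The second
derivative of $|\cdot|$ is twice the Dirac mass, so for $p=2,3$,
\begin{equation}\label{eq:ibp}
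 \EX\big[P_p(\zeta(w))\,|\ip wr|\ \big|\ w_0\big]=2P_p(\zeta(r))\,\varphi^{(p-2)}_{\sigma(r)}(w_0r_0).
\end{equation}

\smallskip\noindent\emph{The function $\psi$.} Fix a smooth even $\omega$ supported in $[-1,1]$
with $\int\omega=0$, such that $\Theta(u)=2\int\omega\varphi_u$ satisfies $\Theta(1)=1$ and
$\Theta'(1)=0$. It exists because $1$, $\varphi_1(z)$ and $(z^2-1)\varphi_1(z)$ are linearly
independent on $[-1,1]$. Its odd primitive $\Omega$ is also supported in $[-1,1]$. Set
\[
 \psi(w)=\frac1{\sqrt{\lambda_0}\,\varphi_1(w_0)}\operatorname{Im}\Big[
 \omega\Big(\frac{w_0}{\sigma_0}\Big)P_2(\zeta(w))
 -\sigma_0\,\Omega\Big(\frac{w_0}{\sigma_0}\Big)P_3(\zeta(w))\Big].
\]
This function is even, and \eqref{eq:Pnorm} gives
$\EX\psi^2\lesssim\sigma_0d^5+\sigma_0^3d^7\lesssim d^4$. Integrate \eqref{eq:ibp} over $w_0$,
with one integration by parts when $p=3$. For $r_0,\sigma(r)>0$ this yields
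\[
 V(r)=\frac{r_0}{\sqrt{\lambda_0}}\;\Theta\Big(\frac{\sigma(r)}{\sigma_0r_0}\Big)
 \operatorname{Im}P\Big(\frac{\zeta(r)}{r_0}\Big).
\]
At $r=\Phi_i(x(t))$ the value is $\sin t+o(1)$. By $\Theta'(1)=0$ and \eqref{eq:tele}, for every $u$,
\[
 \ip{\nabla V(r)}u=\operatorname{Im}\Big[\frac{e^{\im t}}{\sqrt{\lambda_0}}\Big(u_0+
 \frac{e^{-\im(J+2)t}\zeta_{J+2}(u)-e^{-2\im t}\zeta_2(u)}J\Big)\Big]+o(1)\|u\| .
\]
Since $|\zeta_m(u)|\le d^{3/2}\|u\|$, we get $\|\nabla V(r)\|\lesssim\sqrt d$. Finally,
\eqref{eq:modes} and \eqref{eq:scalar} give $|\zeta_m(\Delta\Phi_i)|/J\lesssim\rho$. Together with
$\|\Delta\Phi_i\|\lesssim\rho$, this proves the bound on secants.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:trap}]
\emph{The layers.} We build a reference network one layer at a time. Given $\Phi_i$, let
$\psi_i,V_i$ come from Lemma~\ref{lem:V} if $i\ge d/2$, and let them be zero otherwise. Let
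$W=W_{i+1}$ have $n$ rows $\sqrt{2/n}\,w_j$, and put $q_{i+1}=\sqrt{2/n}\,(\psi_i(w_j))_j$.

We have $\nabla V_i(r)=\EX[\psi_i(w)\operatorname{sgn}\ip wr\,w]$. Since $\psi_i$ is even,
\[
 2\,\EX[\psi_i(w)\ind_{\ip wr>0}\ind_{\ip ws>0}\,w]=\tfrac12\big(\nabla V_i(r)+\nabla V_i(s)\big).
\]
By \eqref{eq:VC}, for large $n$ there is a realization with the following properties. The matrix
$W$ is a reference layer, no coordinate of $W\Phi_i(e_1)$ vanishes, $\|q_{i+1}\|\lesssim d^2$, and
\begin{equation}\label{eq:cross}
 W_{+,r}^T\diag(Ws>0)\,q_{i+1}=\tfrac12\big(\nabla V_i(r)+\nabla V_i(s)\big)+o(1)
 \quad\text{for all }r,s\ne0 .
\end{equation}
Define $D_0=0$ and $D_{i+1}=\diag(W\Phi_i(e_1)>0)(WD_i+q_{i+1})$. Then $\|D_i\|\lesssim d^3$.

\smallskip\noindent\emph{The perturbation.} Let $|\mu|\lesssim d^{-4}$ be chosen below. For small
$\tau>0$ put
\[
 h(a,b)=\relu\big(\min(b,2\tau a-b)\big)-\relu\big(\min(-b,2\tau a+b)\big).
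\]
Two ReLU layers compute $h$. It equals $b$ where $|b|\le\tau a$, and it vanishes outside the cone
$|b|\le2\tau a$. For $\tau\le1/d$, \eqref{eq:scalar} gives $|\Delta h|\lesssim\rho$. Set
\[
 H_{i+1}=W_{i+1}(\Phi_i+\mu hD_i)+\mu h\,q_{i+1}.
\]
These maps have the form required by Lemma~\ref{lem:side}, with an auxiliary network that computes
$\Phi$ and $h$. For small $\tau$, the signs of $H_{i+1}(x)$ and $W_{i+1}\Phi_i(x)$ agree
everywhere, because on the support of $h$ both are the signs at $e_1$. Hence
$Y_i=\Phi_i+\mu hD_i$. Since $\|\mu D_i\|\lesssim1/d$, we have
$\|\Delta Y_i\|\asymp\|\Delta\Phi_i\|\gtrsim\rho$.

We check \eqref{eq:test} by expanding $\Delta H_{i+1}=W_{i+1}\Delta Y_i+\mu\,\Delta h\,q_{i+1}$.
\begin{itemize}
\item By the WDC, the main term is $\ip{\Delta Y_i}{Q_{\Phi_i(x),\Phi_i(y)}\Delta'Y_i}$ up to
$\eps'\|\Delta Y_i\|\|\Delta'Y_i\|$. Also $Q_{Y_i(x),Y_i(y)}\to Q_{\Phi_i(x),\Phi_i(y)}$
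uniformly as $\tau\to0$.
\item By Lemma~\ref{lem:V},
$|\ip{\nabla V_i(\Phi_i(x))}{\Delta Y_i}|\lesssim\rho+\sqrt d\,\|\mu D_i\|\rho\lesssim\rho$.
So \eqref{eq:cross} bounds the cross terms by $C|\mu|\rho\rho'$.
\item The last term is at most $C\mu^2d^4\rho\rho'$.
\end{itemize}
Thus \eqref{eq:test} holds with $\eps\lesssim d^{-4}$ when $\eps'$, and then $\tau$, are small.
By Lemma~\ref{lem:side}, $G=\Phi_d+\mu hD_d$ is computed by a network with R2WDC constant $O(d^{-4})$.

\smallskip\noindent\emph{The trap.} Let $\xs=x(\pi/4)$, so that $\ys=\Phi_d(\xs)$. Put
$z_i(y)=\ip{D_i}{\Phi_i(y)}$. With $r=\Phi_i(e_1)$ and $s=\Phi_i(y)$ for a unit $y$, the WDC and
\eqref{eq:cross} give
\[
 z_{i+1}(y)=\ip{D_i}{Q_{r,s}s}+\tfrac12\ip{\nabla V_i(r)+\nabla V_i(s)}s+o(1).
\]
Euler's identity $\ip{\nabla V_i(s)}s=V_i(s)$ first shows that $z_i(e_1)=o(1)$. For $y=\xs$ we
have $\ip{\nabla V_i(r)}s=V_i(r)+\ip{\nabla V_i(r)}{s-r}=O(1/d)$. So, for $i\ge d/2$ and
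$\theta=\pi/4$,
\[
 z_{i+1}(\xs)=(1-\bar\theta_i/\pi)\,z_i(\xs)+\tfrac12\sin(\pi/4)+O(1/d).
\]
It follows that $z_d(\xs)\asymp d$.

Let $a=\Phi_d(e_1)$, and let $u$ be the derivative of $\Phi_d$ at $e_1$ in direction $e_2$. Put
$t_\circ=\ip a\ys/\|a\|^2=\phi_d(\pi/4)+o(1)$ and $e=\ys-t_\circ a$. Then $\ip{D_d}e\asymp d$.
Lemma~\ref{lem:ref} gives $\ip ue=p_d(\pi/4)\sin(\pi/4)+o(1)\asymp d^{-3}$. We choose
\[
 \mu=-\ip ue/\ip{D_d}e .
\]
This number does not depend on $\tau$, and $|\mu|\asymp d^{-4}$.

Near $x_\circ=t_\circ e_1$ the map $G$ is linear, with columns $a$ and $u+\mu D_d$. Both are
orthogonal to $e=\ys-G(x_\circ)$. Thus $f$ is locally a quadratic with critical point $x_\circ$ and
Hessian $I+O(1/d)$. Moreover
\[
 f(-x_\circ)-f(x_\circ)=t_\circ\big(\phi_d(\pi/4)-\phi_d(3\pi/4)\big)+o(1)>0 .
\]
On a small ball around $x_\circ$, Algorithm~1 therefore never negates. For $0<\alpha\le1$ it
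is a strict contraction toward $x_\circ$.
\end{proof}

\section{Proof of Theorem \ref{thm:hard}}\label{app:hard}

By Valiant and Vazirani \cite{VV}, $\mathsf{NP}=\mathsf{RP}$ if a randomized polynomial-time
algorithm finds, with constant probability, the satisfying assignment of every CNF formula that
has exactly one. Fix such a formula, with solution $z_\star\in\{0,1\}^N$. We may assume that $N$
is large and that no clause repeats a variable. Polynomial bounds below may depend on $d$ and $\eps$.

\subsection{A latent vector that can be decoded in constant depth}

Codes with constant-depth decoders were constructed in \cite{GGHKR,GR}. We give a direct proof
of the simple form that we need. A threshold gate tests an integer linear inequality in its input bits.

\begin{lemma}\label{lem:code}
In time polynomial in $N$ one can construct threshold circuits
$\mathrm{Enc}:\{0,1\}^N\to\{\pm1\}^M$ and $\mathrm{Dec}$, of absolutely bounded depth, such that
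$\mathrm{Dec}$ returns $z$ on every word that differs from $\mathrm{Enc}(z)$ in at most $M/120$ places.
\end{lemma}

\begin{proof}
Majorities and functions of $O(\log N)$ bits have threshold circuits of bounded depth and
polynomial size. So do fixed linear forms over prime fields of polynomial size, since one can
compare the integer sum with each of its possible values. We use only these operations.
Logarithms are in base $2$.

Let $B=\lceil\log N\rceil$, $h=\lceil\sqrt B\rceil$ and $m=\lceil B/\log h\rceil$. Let $q$ be a
prime in $[10mh,20mh]$, so that $q^m=N^{O(1)}$. Extend $z$ linearly to a polynomial $P$ on $\FF_q^m$,
of individual degree less than $h$, whose values on $\{0,\dots,h-1\}^m$ list the bits of $z$
followed by zeros.

The codeword has one block for each pair $(u,v)\in(\FF_q^m)^2$. The table $(P(u+tv))_{t\in\FF_q}$
has at most $B^2$ bits. Read it as the coefficients of a polynomial of degree less than $B$ over a
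prime field of size between $2^B$ and $2^{B+1}$. Evaluate this polynomial at $3B$ points, and write
each value in the Hadamard code of length $2^{B+1}$.

At least $9/10$ of the blocks have error rate below $1/12$; call them good. In a good block, more
than $2B$ Hadamard words have error rate below $1/4$. They are decoded by comparison with all
codewords. The correct polynomial is then the only one that agrees with more than $2B$ decoded
values. It is found by interpolating on each of the at most $2^{3B}$ sets of $B$ points.

For each $y\in\FF_q^m$, take the bitwise majority of the values proposed for $P(y)$ by the triples
$(u,v,t)$ with $u+tv=y$. Let $E$ be the set of points where the result is wrong, and $\mu$ its
density. Let $X(u,v)$ be the fraction of $t$ with $u+tv\in E$. By pairwise independence, $X$ has
mean $\mu$ and variance at most $\mu/q$. Therefore
\[
 \mu/2\le\EX[X\ind_{\text{block not good}}]\le\mu/10+\sqrt{\mu/(10q)},
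\]
and so $\mu\le1/q$. Finally, for each $y$ and $v$, interpolate $P(y)$ from the points $y+tv$ with
$1\le t\le mh$. For fixed $y$ this fails for at most a fraction $mh/q\le1/10$ of the directions $v$.
A majority vote recovers $P(y)$.
\end{proof}

The next lemma is a Euclidean form of list decoding through the XOR lemma \cite{trevisan}.
Its sampling step is Maurey's empirical method.

\begin{lemma}\label{lem:list}
There is an even $p=p(d)$ such that, with $k=M^p$, one can construct in polynomial time a list of
integer $M\times k$ matrices with the following property. If $\sigma\in\{\pm1\}^M$ and
$|\ip{\hat x}{\hat\sigma^{\otimes p}}|\ge1/d$, then some $T$ in the list satisfies
$\sigma_a(Tx)_a\ge2\|x\|/k$ for all but at most $M/120$ indices $a$.
\end{lemma}

\begin{proof}
Let $\gamma=1/(32\cdot120)$ and $s=\lceil(d/\gamma)^2\rceil$. Choose $p$ even with
$(1-\gamma)^p\le1/d$. A fiber of the tensor $x$ is a vector obtained by fixing all indices but one.
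The list consists of all signed sums of $s$ fibers.

Take $\|x\|=1$, and let $X_j$ be the contraction of $x$ with $\hat\sigma$ in its first $j$ indices.
The norms $\|X_j\|$ decrease from $1$ to at least $1/d$. Hence
$\|X_j\|\ge(1-\gamma)\|X_{j-1}\|$ for some $j$. For a uniform $I\in[M]^{j-1}$, the tensor
$M^{(j-1)/2}\sigma_{I_1}\cdots\sigma_{I_{j-1}}x_{I,\cdot}$ has mean $X_{j-1}$ and second moment $1$.
So some average $Y$ of $s$ such tensors satisfies $\|Y-X_{j-1}\|\le\gamma/d\le\gamma\|X_{j-1}\|$.

View $Y$ as an $M\times M^{p-j}$ matrix. Then $\|\hat\sigma^TY\|^2\ge(1-6\gamma)\|Y\|_F^2$ and
$\|Y\|_F\ge1/(2d)$. By averaging, some column $v$ satisfies
\[
 \beta^2\ge(1-7\gamma)\|v\|^2+\frac{\gamma}{4d^2k},\qquad\beta:=\ip v{\hat\sigma}.
\]
Change the sign of $v$ if needed, so that $\beta>0$. Then $\|v-\beta\hat\sigma\|^2\le8\gamma\beta^2$.
Hence $\sigma_av_a\ge\beta/(2\sqrt M)$ for all but at most $32\gamma M$ indices. The vector
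$sM^{-(j-1)/2}v$ is a signed sum of $s$ fibers. Its margin on those indices is at least
$s\sqrt\gamma/(4dk)\ge2/k$.
\end{proof}

We now set
\[
 \sigma_\star=\mathrm{Enc}(z_\star)^{\otimes p}\in\{\pm1\}^k,\qquad\xs=\sigma_\star/\sqrt k .
\]
This is a rational unit vector, because $p$ is even. Given any $x$ with
$|\ip{\hat x}\xs|\ge1/d$, we find $z_\star$ by applying $\mathrm{Dec}$ to the signs of each $Tx$ and
testing the results. It remains to construct the instance from the formula alone.

\begin{lemma}\label{lem:gate}
Let $\tilde\chi:\R\to[-2,2]$ be a fixed rational piecewise linear function that vanishes on
$[-2/d,2/d]$. Let $\nu$ be a rational linear function of one ReLU layer, with
$\|x\|/2\le\nu(x)\le2\|x\|$. Put $a(x)=\nu(x)\tilde\chi(\ip x\xs/\nu(x))$ and $a(0)=0$. From the formula
one can construct in polynomial time a bias-free network, of absolutely bounded depth $D$, such
that $a(x)$, $a(x)_+\xs$ and $a(x)_-\xs$ are linear functions of its last layer.
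\end{lemma}

\begin{proof}
We may use biases and assume $\nu(x)=1$. Replacing each bias $b$ by $b\nu(x)$ afterwards gives the
homogeneous extension. On Boolean inputs, a threshold gate $\ind_{t\ge0}$ equals
$\relu(t+1)-\relu(t)$, and this expression always lies in $[0,1]$. For $s\ge0$, let
$\clip(t,s)=\relu(t+s)-\relu(t-s)-s$ be the projection of $t$ onto $[-s,s]$.

\emph{Candidates.} Split $(0,1/k)$ into $M+1$ equal open intervals. For each interval and each $T$
in the list, apply to the coordinates of $Tx$ the ramp that rises from $-1$ to $1$ across the
interval. Feed the result to $\mathrm{Dec}$, obtaining a candidate $z\in[0,1]^N$. For each $T$,
some interval contains no coordinate of $Tx$, and for that interval all inputs to $\mathrm{Dec}$ are
Boolean. So if $|\ip x\xs|>2/d$, some candidate equals $z_\star$ exactly.

\emph{Verification.} Give the literals their values $z_i$ or $1-z_i$, and put
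\[
 e(z)=\sum_i\min(z_i,1-z_i)+\sum_{\text{clauses}}\relu\Big(1-\sum\text{literals}\Big),\qquad
 u(z)=\relu(1-3e(z)).
\]
The first sum is the $\ell^1$ distance from $z$ to its rounding. If the rounding violates a clause,
then $e(z)\ge1$. Hence $u(z)>0$ implies that projecting $3z-1$ onto $[0,1]^N$ gives $z_\star$.
Apply $\mathrm{Enc}$ to this projection, form the $p$-fold products by table lookup, and clip each
coordinate at $u(z)$. In every case the result is $u(z)\sigma_\star$.

Summing over the candidates gives a number $U\ge0$ and the vector $U\sigma_\star$. We have $U\ge1$
whenever $|\ip x\xs|>2/d$. The vector $X=\clip(2U\sigma_\star,1)$ equals $\sigma_\star$ whenever $U\ge1/2$.

\emph{Products.} For $s\in[0,2]$, the number $\clip(2X_j,s)$ equals $s\sigma_{\star,j}$ if $U\ge1/2$ or
$s=0$. Taking $s=(x_j)_\pm$ and summing, we compute a number that equals $\ip x\xs$ when $U\ge1/2$.
Clip it at $2\relu(2U-1)$ and call the result $t$. Then $|t|\le|\ip x\xs|$ always, and
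$t=\ip x\xs$ when $|\ip x\xs|>2/d$. Thus $\tilde\chi(t)=a(x)$ for every $x$. Taking $s=a(x)_\pm$
gives the two remaining outputs.
\end{proof}

\subsection{Hiding the latent vector}

Sample a rational reference network $\Phi$ on $\R e_0\oplus\R^k$, where $e_0$ is a new unit vector
orthogonal to $\R^k$. All maps and kernels below are restricted to $\R^k$. The construction uses
$O(d)$ sampled matrices. For small $\eps'$, all of them are reference layers with probability at
least $0.9$, and we assume that this happens.

Let $\ell=\lfloor d/4\rfloor$ and $v=\Phi_\ell(e_0)-\Phi_\ell(\xs)$. Then
$\|v\|^2=2(1-K_\ell(0))+o(1)\asymp d^{-2}$. The reflection $R=I-2vv^T/\|v\|^2$ satisfies
\[
 R\Phi_\ell(x)=\Phi_\ell(x)+a_0(x)v,\qquad a_0(x)=-2\ip{\Phi_\ell(x)}v/\|v\|^2 .
\]
By Lemma~\ref{lem:ref}, up to a homogeneous $o(1)$-Lipschitz error,
\[
 a_0(x)=\|x\|\chi(\ip{\hat x}\xs),\qquad\chi(t)=\frac{K_\ell(t)-K_\ell(0)}{1-K_\ell(0)} .
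\]
The function $\chi$ is $C^1$ on $[-1,1]$, with $\chi(0)=0$ and $\chi(1)=1$. Lemma~\ref{lem:angles}
gives $0\le\chi'(t)\lesssim1/d$ for $t\le1/2$. Extend $\chi$ to a $C^1$ function on $\R$ that is
bounded by $3/2$.

Choose a rational piecewise linear $\tilde\chi:\R\to[-2,2]$, depending only on $d$, that vanishes on
$[-2/d,2/d]$, equals $t$ in a neighborhood of $t=1$, and satisfies on $[-2,2]$
\[
 |\tilde\chi-\chi|\lesssim d^{-2},\qquad\sqrt{|1-t^2|}\,|\tilde\chi'-\chi'|\lesssim d^{-1}.
\]
Such a function exists. Start from a fine piecewise linear approximation of $\chi$. Flattening it
near $0$ changes slopes by $O(1/d)$ on an interval of length $O(1/d)$. The change near $1$ can be made
on an arbitrarily short interval, with slopes bounded in terms of $d$, and there the weight
$\sqrt{|1-t^2|}$ is arbitrarily small.

Since $\kappa_1(x,e_0)=\|x\|/\pi$, a rational multiple $\nu$ of $\ip{\Phi_1(\cdot)}{\Phi_1(e_0)}$
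differs from the norm by an $o(1)$-Lipschitz function. Let $a$ be as in Lemma~\ref{lem:gate}. Put
$t=\ip{\hat x}\xs$ and $t'=\ip x\xs/\nu(x)=t+o(1)$. Almost everywhere,
\[
 \nabla a=\tilde\chi(t')\hat x+\tilde\chi'(t')(\xs-t\hat x)+o(1),\qquad
 \nabla a_0=\chi(t')\hat x+\chi'(t')(\xs-t\hat x)+o(1),
\]
and $\|\xs-t\hat x\|=\sqrt{|1-t'^2|}+o(1)$. So $a-a_0$ is $O(1/d)$-Lipschitz, and it is bounded by
$O(\|x\|/d^2)$. By \eqref{eq:scalar}, $|\Delta(a-a_0)|\lesssim\rho/d$. Define
\[
 \Psi_\ell=\Phi_\ell+av=R\Phi_\ell+(a-a_0)v .
\]
The matrix $R$ is orthogonal, $\|v\|\lesssim1/d$, and $a(\xs)=1$ exactly. Hence
\begin{equation}\label{eq:hide}
 \kn{\Gamma_{\Psi_\ell}-\Gamma_{\Phi_\ell}}\lesssim d^{-2},\qquad\Psi_\ell(\xs)=\Phi_\ell(e_0).
\end{equation}
The vector $v$ is unknown to the reduction. However, homogeneity gives
\[
 \Psi_\ell(x)=\Phi_\ell(x)+a(x)\Phi_\ell(e_0)-\Phi_\ell(a(x)_+\xs)+\Phi_\ell(a(x)_-\xs).
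\]
By Lemma~\ref{lem:gate}, $\Psi_\ell$ is a linear function of layer $\ell+D$ of a network that can be
built from the formula.

\subsection{Completing the reduction}

The map $\Psi_\ell$ arrives $D$ layers late. We make up the delay with absolute values, each of
which imitates two ReLU layers at the cost of one. For $D$ steps put
$\Psi_{i+2}=\frac12(|W\Psi_i|,|W\Psi_i|)$. After that put $\Psi_{i+1}=\relu(W\Psi_i)$. A new
reference layer $W$ is used each time. For large $d$ we have $\ell+2D\le d/2$. So one auxiliary network
provides, at its layer $i$, the map $\Phi_i$ for all $i$ and the map $\Psi_i$ for $i\ge d/2$. By
\eqref{eq:hide}, the reduction can compute every $\Psi_i(\xs)$ exactly.

Let $\delta_i=\kn{\Gamma_{\Psi_i}-\Gamma_{\Phi_i}}$. By Lemma~\ref{lem:kernel}, a ReLU step gives
$\delta_{i+1}\le(1+C/d)\delta_i+o(1)$. The same lemma, with $F=\Phi_{i+1}$, gives
$\kn{N_{\Phi_{i+1}}-N_{\Phi_i}}\lesssim d^{-2}$. Hence
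$\Gamma_{\Phi_{i+2}}=\Gamma_{\Phi_i}+2N_{\Phi_i}+O(d^{-2})$, and an absolute value step gives
$\delta_{i+2}\le(1+C/d)\delta_i+Cd^{-2}$. There are only $D$ steps of this second kind. Therefore
\begin{equation}\label{eq:close}
 \delta_i\lesssim d^{-2}\qquad(d/2\le i\le d).
\end{equation}

\begin{proof}[Proof of part (b)]
Apply Lemma~\ref{lem:side} with $Y_i=\Phi_i$ and $\eps'\le\eps/2$, keeping the auxiliary block in the
output $G=(\Phi_d,\beta S_d)$. Let $A$ be the linear map that reads $\Psi_d$ from this block, so that
$AG=\Psi_d$. For small $\beta$, \eqref{eq:close} and Lemma~\ref{lem:ref} give the RRIC with constant
$O(d^{-2})$. The vector $b=\Psi_d(\xs)$ is known to the reduction.
\end{proof}

\begin{proof}[Proof of part (a)]
Let $i_0=\lceil d/2\rceil$. Choose rational points $(c_i,s_i)$ on the unit circle with $s_{i_0}=0$,
$s_{d-1}=1$ and $|s_{i+1}^2-s_i^2|\lesssim1/d$. For $i\le i_0$ let $H_i$ be the preactivation of
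$\Phi_i$, so that $Y_i=\Phi_i$. For $i_0\le i<d$, take a new reference layer $W'_{i+1}$ and put
\[
 F_i=(c_i\Phi_i,\ s_i\Psi_i),\qquad H_{i+1}=W'_{i+1}F_i,\qquad Y_{i+1}=\relu(H_{i+1}).
\]
Then $\Gamma_{F_i}=c_i^2\Gamma_{\Phi_i}+s_i^2\Gamma_{\Psi_i}$. By \eqref{eq:close} and
Lemma~\ref{lem:kernel}, the kernels $N_{F_i}$, $N_{\Psi_i}$ and $N_{\Phi_i}$ agree up to $O(d^{-3})$ in
$\kn\cdot$. Consequently
\begin{align*}
 \Gamma_{Y_{i+1}}&=c_i^2\Gamma_{\Phi_i}+s_i^2\Gamma_{\Psi_i}+N_{\Phi_i}+O(d^{-3}),\\
 \Gamma_{F_{i+1}}&=c_{i+1}^2\Gamma_{\Phi_i}+s_{i+1}^2\Gamma_{\Psi_i}+N_{\Phi_i}+O(d^{-3})
 \qquad(i+1<d).
\end{align*}
The first line shows that $\|\Delta Y_{i+1}\|\asymp\rho$. The two lines differ by
$O(\delta_i/d+d^{-3})=O(d^{-3})$. Since also $\Gamma_{F_{i_0}}=\Gamma_{Y_{i_0}}$, we obtain
\[
 \kn{\Gamma_{F_i}-\Gamma_{Y_i}}\lesssim d^{-3}\qquad(i_0\le i<d).
\]
By the WDC, the sum in \eqref{eq:test} equals
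$\ip{\Delta F_i}{Q_{F_i(x),F_i(y)}\Delta'F_i}+o(1)\rho\rho'$. By Lemma~\ref{lem:stab}, applied with
$F=Y_i$ and $\tilde F=F_i$, replacing $F_i$ with $Y_i$ in this expression costs $O(d^{-3})\rho\rho'$.
So \eqref{eq:test} holds with $\eps\lesssim d^{-3}$. For $i<i_0$ it holds with constant $\eps'$.

Lemma~\ref{lem:side}, with the auxiliary block deleted from the last layer, gives a network of depth
$d$ with R2WDC constant $O(d^{-3})$. Its output is
\[
 G=Y_d=\relu\big(W'_d(0,\Psi_{d-1})\big).
\]
Thus $b=G(\xs)$ is known to the reduction.
\end{proof}

In both cases the instance is built in randomized polynomial time, and it satisfies the promise with
probability at least $0.9$. By Lemmas~\ref{lem:code} and~\ref{lem:list}, any $x$ with
$|\ip{\hat x}\xs|\ge1/d$ yields $z_\star$ in polynomial time. This proves
Theorem~\ref{thm:hard}.\qed

\end{document}
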